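# A Rounding Hammer and the Decidable Template Fragments of Bernays–Schönfinkel Modulo Linear Real Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A template is a linear inequality or equation with fixed integer coefficients and an arbitrary rational constant. We determine all sets of templates, closed under negation or not, for which pure Bernays–Schönfinkel clause sets over the reals are decidable. If all variables have bounded ranges, there are exactly three maximal decidable fragments. One consists of the octagon constraints. The second admits $k_1y_1+\dots+k_my_m+c\le x$ and $k_1y_1+\dots+k_my_m\le c$, strict or not, for all positive integers $k_i$. The third is its mirror image. Without bounded ranges there are exactly four maximal fragments. A rounding hammer translates every decidable fragment into first-order clauses over finitely many test points, and into Datalog in the Horn case. All other template fragments are undecidable already for Horn clauses. For conjectures stating that a predicate holds throughout a bounded box, the border of decidability stays the same for Horn clauses. For general clauses it is narrower, and we determine it too.

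## 1 Introduction

Supervisors for safety-critical control software can be written as small sets of rules over real-valued sensor data. Bromberger et al. [3] formalize such rules in BS(LRA), the Bernays–Schönfinkel fragment over linear real arithmetic. Their Datalog hammer replaces the reals by finitely many test points and thereby decides existential and universal conjectures. It requires every arithmetic atom to become a simple bound once table entries have been filled in. A rule that adds two sensor values, or accumulates an estimate over many control cycles, is out of reach. Some restriction is unavoidable, because BS(LRA) is undecidable [11, 21]. The question is which arithmetic can be admitted.

We answer this question for all fragments that are specified by *templates*. A template fixes the coefficients and the comparison symbol of an atom, and leaves the constant open, as if it were read from a calibration table. Difference constraints and octagon constraints are examples. Since constraints occur in clauses only as premises, a fragment may admit an inequality without admitting its negation. This distinction is decisive. The template $2y+c\le x$ gives a decidable fragment, and so does $x\le 2y+c$. The two together are undecidable, and so is $3y+c\le 2x$ on its own.

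Our first contribution is a *rounding hammer* for a fragment with one-sided addition over bounded ranges, Section 3. Recursion, arity and the signs of the constants are unrestricted, and the complexity is that of Bernays–Schönfinkel clauses without arithmetic.

Our second contribution is a decision procedure for universal conjectures over bounded boxes in the Horn case of this fragment, Section 4. Such a conjecture can be true although no finite set of derivations covers all its instances. We reduce it to a boundedness problem on derivation trees.

Our third contribution is the matching set of undecidability results, Section 5. Together they yield the classification in Theorem 4. For satisfiability over bounded ranges, it extends to every enrichment of difference constraints by topologically closed LRA-definable relations, Theorem 20.

**Related Work:** Voigt and Weidenbach [21] decide the fragment with simple bounds, using test points that approach the bounds from one side. They also show undecidability for difference, additive and quotient constraints, where all comparison symbols are admitted. The sorted Datalog hammer [4] extends [3], but its atoms must still reduce to simple bounds after finitely many instantiations. The closest earlier result is Voigt's decision procedure for difference constraints over bounded ranges [20]. It combines the regions of timed automata [1] with Ramsey's theorem. Our hammer uses the same combination, and its octagon case is only a small variation of his result. The new point is that atoms with addition, which cut through regions, can be handled as well.

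Datalog with constraints goes back to Kanellakis, Kuper and Revesz [13]. Revesz gives closed-form evaluations for gap-order constraints [16] and for several classes of linear constraints, including those whose coefficients all have one sign [17]. Limit Datalog [12] obtains decidability by restricting the predicates. These works exhibit individual decidable classes, and we are not aware of an earlier classification. The word "template" is borrowed from program analysis [18].

Several ingredients are known from other areas. Superadditivity of rounding underlies Chvátal–Gomory cuts [5]. A distinction between integral and fractional slopes also governs the determinization of discounted-sum automata [2]. Section 4 relies on the theory of regular cost functions [6, 7]. The use of loop contractibility in Lemma 19 follows undecidability proofs for distributed tasks [9, 10].

Section 2 fixes notation and states the classification, Sections 3 to 5 prove it, and Section 6 discusses what remains open.

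## 2 Preliminaries

**Clauses and Conjectures:** A *clause* has the form $\Lambda\parallel\Delta\to\Theta$. Its *constraint* $\Lambda$ is a conjunction of linear arithmetic atoms, $\Delta$ is a conjunction of free atoms $P(\bar x)$, and $\Theta$ is a disjunction of free atoms. It states that $\Lambda$ and $\Delta$ imply $\Theta$ for all real values of the variables. Free predicates denote arbitrary relations on $\mathbb R$. Clause sets are finite and *pure*, i.e., they contain no uninterpreted constants. A number inside a free atom abbreviates a variable fixed by the constraint. Numbers are written in binary.

A clause is *Horn* if $\Theta$ has at most one atom. A *simple bound* compares a variable with a rational number by $<,\le,=,\ge$ or $>$. A clause set is *bounded* if every variable of every clause has a lower and an upper simple bound in its constraint. A disequation is expressed by two clauses, so it requires both strict inequalities.

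A *universal conjecture* has the form $\forall\bar x\in I.\,P(\bar x)$, where the *box* $I$ is a product of bounded intervals with rational endpoints. As in [3], a positive combination of atoms can be named by a fresh predicate $P$ using Horn clauses. The same goes for existential quantification over a box, so totality of a controller is a universal conjecture. Purely existential conjectures reduce to unsatisfiability.

**Template Fragments:**

**Definition 1.** A *template* is a pair $(\bar a,\triangleleft)$, where $\bar a$ is a vector of at least two nonzero integers and $\triangleleft\in\{\le,<,=\}$. Positive multiples of $\bar a$ are identified. The *instances* of the template are the atoms $\bar a\cdot\bar x\triangleleft c$ with $c\in\mathbb Q$ and not necessarily distinct variables $\bar x$. A clause set is *over* a set $T$ of templates if all its arithmetic atoms are simple bounds or instances of $T$.

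The *mirror image* $T^-$ is obtained by negating all coefficients. The substitution $x\mapsto-x$ shows that $T$ and $T^-$ have equivalent decision problems.

**Definition 2.** Let $\prec$ range over $\le$ and $<$, and let $k,k_i$ range over positive integers. We name the following classes of templates by their instances.

- Sum: $k_1y_1+\dots+k_my_m\prec c$.
- Diff: $y+c\prec x$.
- Gain: $k_1y_1+\dots+k_my_m+c\prec x$ with $k_1+\dots+k_m\ge2$.
- Amp: $ky+c\prec x$ with $k\ge2$, a subclass of Gain.
- Oct: $\pm x\pm y\prec c$.

Finally, Floor = Sum ∪ Diff ∪ Gain. An equation belongs to a class if both of its non-strict inequalities do. In particular, the only equations in Floor are $y+c=x$.

**Example 3.** Let $t$ be an upper estimate of a temperature, $u$ a heating power, and $v$ the demand of another consumer. With all variables bounded to $[0,100]$, the clause
$$t+2u-3\le t',\quad u'-u\le1,\quad 3u'+2v\le20\ \parallel\ \mathrm{State}(t,u),\ \mathrm{Load}(v)\to\mathrm{State}(t',u')$$
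is over Floor. It combines an accumulator, a rate limit and a power budget.

**Theorem 4 (Classification).** Let $T$ be a set of templates. Each of the following six problems is decidable for clause sets over $T$ if and only if $T$ is contained in one of the classes in its cell.

| | bounded clause sets | all clause sets |
|---|---|---|
| satisfiability | Floor, Floor⁻, Oct | Sum, Sum⁻, Amp, Amp⁻ |
| entailment of universal conjectures, Horn clauses | Floor, Floor⁻, Oct | Sum, Sum⁻, Amp, Amp⁻ |
| entailment of universal conjectures, general clauses | Sum ∪ Diff, Sum⁻ ∪ Diff, Oct | Sum, Sum⁻ |

Where satisfiability is decidable, it is NEXPTIME-complete, and EXPTIME-complete for Horn clauses. Otherwise it is undecidable already for Horn clauses with at most one free premise.

We repeatedly use the following consequence of compactness. Its constraints may be arbitrary arithmetic formulas. Unsatisfiability is the special case of a fresh nullary $P$.

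**Lemma 5.** Let $N'$ arise from $N$ by replacing each constraint $\Lambda$ by some $\Lambda'$. Suppose that for every finite $X\subseteq\mathbb R$ containing the entries of $\bar a$ there is a map $h:X\to\mathbb R$ with $h(\bar a)=\bar b$ that sends the solutions of each $\Lambda$ in $X$ to solutions of $\Lambda'$. Then $N\models P(\bar a)$ implies $N'\models P(\bar b)$.

*Proof.* Pulling a model of $N'\wedge\neg P(\bar b)$ back along $h$ satisfies $\neg P(\bar a)$ and all ground instances of $N$ over $X$. By propositional compactness, $N\wedge\neg P(\bar a)$ has a model. ∎

## 3 The Theory of the Rounding Hammer

Let $N$ be a clause set over Floor or over Oct. We split equations into inequalities and rescale all variables by a common factor. This makes all constants integers, including the endpoints of the box of a conjecture. Over Floor, every atom, including the simple bounds, can then be written with repeated summands as
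$$y_1+\dots+y_k+c\prec x,\qquad c\in\mathbb Z,\quad 0\le k\le K,\tag{1}$$
where $x$ is a variable or $0$. We take $K\ge2$, and $K=2$ for Oct. Until Lemma 8, $N$ is bounded and the integer $M$ is such that all ranges lie in $[-M,M]$.

**Regions and Test Points:** Every real $a$ gets an *anchor* $r(a)$. For Floor, $r(a)=\lfloor a\rfloor$. For Oct, $r(a)=a$ if $a\in\mathbb Z$, and $r(a)=\lfloor a\rfloor+\frac12$ otherwise. Let $d(a)=|a-r(a)|$. We write $\bar a\approx\bar b$ if for all $i,j$:

- $r(a_i)=r(b_i)$;
- $a_i-r(a_i)$ and $b_i-r(b_i)$ have the same sign in $\{-1,0,1\}$;
- $d(a_i)\le d(a_j)$ if and only if $d(b_i)\le d(b_j)$.

The equivalence classes are called *regions*. By density they have the *extension property*: if $\bar a\approx\bar b$, then every extension of $\bar a$ by further entries is equivalent to an extension of $\bar b$.

Put $\varepsilon=1/(2K)$. A set $D\subseteq(0,\varepsilon]$ is *sparse* if $\delta\le\varepsilon\delta'$ for all $\delta<\delta'$ in $D$. A tuple is sparse if its nonzero $d$-values form a sparse set. Every region contains sparse tuples. A Floor atom need not have a constant truth value on a region, but the sparse tuples are the easiest places to satisfy it.

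**Lemma 6.** If $\bar a$ satisfies an arithmetic atom of $N$ and $\bar b\approx\bar a$ is sparse, then $\bar b$ satisfies the atom. For Oct, sparseness is not needed.

*Proof.* Consider an atom (1) that is true at $\bar a$. The integer $m=\lfloor x\rfloor-\sum_j\lfloor y_j\rfloor-c$ is nonnegative, and it is the same at $\bar b$. The atom says $\sum_jd(y_j)\prec m+d(x)$. If $m\ge1$, it holds at $\bar b$ because $K\varepsilon<1$.

Let $m=0$. If at most one summand $d(y_j)$ is nonzero, the atom compares $d(x)$ with that summand or with $0$, and $\approx$ preserves this comparison. Otherwise every $d(y_j)$ is strictly smaller than $d(x)$, at $\bar a$ and hence at $\bar b$. At $\bar b$, sparseness then gives $\sum_jd(y_j)\le K\varepsilon\,d(x)<d(x)$.

For Oct, write $\pm x\pm y-c=m+\delta$ with $m=\pm r(x)\pm r(y)-c$. We always have $|\delta|<1$. If $m\notin\mathbb Z$, then one of $x,y$ is an integer, so $|\delta|<\frac12$. Thus a nonzero $m$ determines the sign of $m+\delta$. For $m=0$ the sign is that of $\delta$, which $\approx$ preserves. Simple bounds are clearly preserved. ∎

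For sparse $D$ let $B(D)=\{a\in[-M,M]\mid d(a)\in D\cup\{0\}\}$. Let $n$ bound the arities and the number of variables per clause. Our test points are $B=B(\{\varepsilon,\dots,\varepsilon^n\})$. Every tuple over $[-M,M]$ of length at most $n$ is equivalent to a tuple over $B$.

**The Hammer:** The clause set $H(N)$ treats the elements of $B$ as first-order constants and consists of three parts.

1. The clauses of $N$, with every arithmetic atom $A(\bar x)$ replaced by a fresh free premise $P_A(\bar x)$.
2. The facts $P_A(\bar b)$ for all tuples $\bar b$ over $B$ that satisfy $A$.
3. The facts $E(a,a',b,b')$ for all $(a,a')\approx(b,b')$ over $B$, and for every predicate $P$ of $N$ the clause
$$P(\bar x)\wedge\textstyle\bigwedge_{i,j}E(x_i,x_j,y_i,y_j)\to P(\bar y).$$

The first two parts are as in [3]. The third lets a fact move within its region, so that few test points can serve arbitrarily long derivations. If $N$ is Horn, then $H(N)$ is a Datalog program, with a goal atom in place of empty conclusions.

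**Lemma 7.** A bounded clause set $N$ over Floor or over Oct is satisfiable if and only if $H(N)$ is.

*Proof.* Take a Herbrand model of $H(N)$. By part 3, the predicates of $N$ agree on equivalent tuples over $B$. Extend them to $[-M,M]$ by making them constant on regions. Given an assignment that satisfies the constraint of a clause, choose an equivalent assignment over $B$. It satisfies the constraint by Lemma 6, and hence the free part by parts 1 and 2. The free atoms have the same truth values under both assignments. So we have a model of $N$.

Conversely, let $\mathcal A\models N$. For finite sparse sets $D,D'$ of equal size, the increasing bijection $B(D)\to B(D')$ maps every tuple to an equivalent one. Color each subset $D$ of $\{\varepsilon^i\mid i\ge1\}$ of size at most $n$ by the isomorphism type of the ordered structure that $\mathcal A$ induces on $B(D)$. There are finitely many colors. Ramsey's theorem, applied once per size, gives an infinite set $D^*$ on whose subsets the color depends only on the size.

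Two equivalent tuples over $B(D^*)$ use equally many nonzero $d$-values and correspond under the increasing bijection. Hence $\mathcal A$ does not distinguish them. Now take an $n$-element set $D\subseteq D^*$ and pull $\mathcal A$ back along $B\to B(D)$. Interpret $E$ and the $P_A$ by exactly their facts. Part 3 holds by the choice of $D^*$. Part 1 holds because the bijection preserves true arithmetic atoms, by Lemma 6. ∎

**Removing the Bounds:**

**Lemma 8.** From a clause set $N$ over Sum or over Amp and a box $I$, one can compute in polynomial time a bounded clause set $N'$ over Sum or over Floor, respectively. It is equisatisfiable with $N$, it entails the same atoms $P(\bar a)$ with $\bar a\in I$ and $P$ not auxiliary, and it is Horn if $N$ is.

*Proof.* Choose $M\ge|c|+2$ for all constants $c$ of $N$ and all endpoints $c$ of $I$. We apply Lemma 5 in both directions, with maps that fix $[-M,M]$ and preserve the simple bounds of $N$.

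For Sum, restrict all variables to $[-(K+1)M,M]$, and let $h$ map each real to the nearest point of this interval. If a summand of a true atom (1) with right side $0$ lies below the interval, then the left side is negative after applying $h$. Otherwise $h$ does not increase the left side. The identity serves for the other direction.

For Amp, restrict all variables to $(-M-1,M+1)$ and replace each atom $ky+c\prec x$ by
$$(ky+c\prec x)\ \vee\ (M<x\wedge y<x).$$
The original atom together with $y>M$ implies $y<x$. Consequently, under either formula, $x>M$ implies $y<x$, and $x\le M$ implies $y\le M$.

Let $h:\mathbb R\to(-M-1,M+1)$ be strictly increasing, fix $[-M,M]$, and satisfy $|h(a)|\le|a|$. Suppose the original atom holds. If $x>M$, the second disjunct holds after applying $h$. If $x\le M$ and $y\ge-M$, then $h(y)=y$ and $h(x)\ge x$. If $y<-M$, then $kh(y)+c<-2M+c<h(x)$.

In the other direction, fix the points of $X$ up to $M$. Map the larger points, in increasing order, to numbers $z_1,z_2,\dots$ with $z_{i+1}>Kz_i+M$, where $z_0=M$. This turns solutions of the disjunction into solutions of the original atom. Finally, name each disjunction by an auxiliary predicate with two Horn clauses. ∎

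**Corollary 9.** For $T$ contained in a class of the first row of Theorem 4, the corresponding satisfiability problem is NEXPTIME-complete, and EXPTIME-complete for Horn clauses.

*Proof.* The test points have polynomial bit length. So the ground instances of $H(N)$ form a propositional clause set that can be computed in exponential time, and it is Horn if $N$ is. The lower bounds hold for equality-free clauses without arithmetic [14, 8]. To embed these, replace their constants by distinct numbers and let all variables range over an interval containing them. ∎

## 4 Universal Conjectures

Let $N$ be bounded and normalized as in Section 3. The box of a conjecture is a finite union of regions. So we fix a region $\rho$ and ask whether $N\models P(\bar a)$ for all $\bar a\in\rho$. For a single rational $\bar a$, the hammer decides this after adding the clause $P(\bar a)\to\bot$ and rescaling. We call $e(a)=\lceil a\rceil-a$ the *deficit* of $a$.

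**Clause Sets without Gain:** Here one tuple per region suffices.

**Lemma 10.** Entailment of universal conjectures is decidable for bounded clause sets over Oct and over Sum ∪ Diff.

*Proof.* We give a rational $\bar a\in\rho$ such that Lemma 5, with $N'=N$, applies to every $\bar b\in\rho$. For Oct, any rational $\bar a\in\rho$ works, by the extension property and Lemma 6.

For Sum ∪ Diff, choose $\bar a$ with all deficits below $1/K$. Call $v\in X$ *high* if $d(v)\ge d(a_i)>0$ for some $i$. Put $h(v)=\lfloor v\rfloor+\varphi(d(v))$, where $\varphi$ is strictly increasing with values in $[0,1)$, $\varphi(0)=0$ and $\varphi(d(a_i))=d(b_i)$. On the points $v$ that are not high, choose $\varphi$ so small that $h(v)\le v$, and that $K\varphi(d(v))<1-\varphi(d(v'))$ for all high $v'$.

The map $h$ preserves simple bounds and differences. Consider a true atom (1) with right side $0$ and with $W$ high summands. If $W=0$, its left side does not increase. Otherwise let $S=c+\sum_j\lfloor y_j\rfloor+W$. The left side exceeds $S-1$, so $S\le0$. After applying $h$, the left side is smaller than $S$. ∎

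**Horn Clauses with Gain:** Now no finite set of test tuples can be chosen from the constraints alone.

**Example 11.** With all variables in $[-1,0]$, consider the clauses
$$x\le-\tfrac12\parallel\ \to P(x)\qquad\text{and}\qquad 2y\le x\parallel P(x)\to P(y).$$
They entail $\forall y\in[-1,0).\,P(y)$. If the recursion is unrolled $j$ times and then cut off, the constraints stay the same, but the conjecture fails exactly on $(-2^{-j-1},0)$.

Let $N$ be a bounded Horn clause set over Floor. By Lemma 7 we may assume that it is satisfiable. Then $N\models P(\bar a)$ holds exactly if $P(\bar a)$ is derivable.

A *derivation tree* $t$ is a finite tree labeled by clauses. Each node has one child per free premise, with matching conclusion predicate, and the root concludes $P$. The linear system $\Sigma_t$ contains a separate copy of the constraint of every node. It equates the arguments of each premise with those of the conclusion of the corresponding child. It also equates the arguments of the root conclusion with *root variables* $\bar x$. All its atoms can be written in the form (1). The fact $P(\bar a)$ is derivable exactly if some $\Sigma_t$ has a solution with $\bar x=\bar a$. Call $t$ *feasible* if $\Sigma_t$ has a solution with $\bar x\in\rho$.

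**Lemma 12.** The feasible trees form an effectively regular tree language.

*Proof.* Consider labelings of the nodes by regions for their variables, subject to three conditions. Each region contains a solution of the constraint of its node, parent and child induce the same region on their shared arguments, and the root induces $\rho$. These are local conditions over a finite alphabet. A feasible tree has such a labeling.

Conversely, given a labeling, the extension property lets us choose values from the root downwards that lie in the prescribed regions and agree on shared arguments. Replace the tuple of all these values by an equivalent sparse tuple. By Lemma 6 it solves $\Sigma_t$. ∎

Suppose the tuples in $\rho$ have $s$ distinct nonzero deficits. Then $\rho$ is the relative interior of a simplex with integer vertices $\bar w_0,\dots,\bar w_s$. The vertex $\bar w_i$ rounds down the coordinates that have one of the $i$ largest deficits, and rounds up the others. In particular, $\bar w_s$ rounds everything down.

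An *$i$-certificate* for $t$ assigns an integer $\nu(v)\in[-M,M]$ to every variable $v$ of $\Sigma_t$ and *marks* some variables. The constant $0$ counts as an unmarked variable with $\nu(0)=0$. We require the following.

1. We have $\nu(\bar x)=\bar w_s$, and a root variable is marked exactly if $\bar w_i$ and $\bar w_s$ differ in its coordinate.
2. For an atom (1) of $\Sigma_t$, let $W$ be the number of marked summands, counted with repetition, and let $S=c+\sum_j\nu(y_j)+W$. Then either $\nu(x)\ge S$, or $\nu(x)=S-1$ and $W\ge1$.

In the latter case, the certificate also selects a marked summand $y$ and draws an edge $y\to x$. The edge has *cost* $0$ if $W=1$, and cost $1$ otherwise. The *width* of the certificate is the least cost of a path from a marked root variable to an unmarked variable, or $\infty$ if there is no such path.

Intuitively, marked variables lie just below an integer. The width measures how often the derivation can enlarge a small deficit.

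**Lemma 13.** The fact $P(\bar a)$ is derivable for all $\bar a\in\rho$ if and only if, for every $L\ge2$, some feasible tree has an $i$-certificate of width at least $L$ for each $i=0,\dots,s$.

*Proof.* ⇒: Let $R=K^{L+1}$, and take the tuple $\bar a\in\rho$ whose nonzero deficits are $R^{-1},\dots,R^{-s}$. Take a tree $t$ and a solution of $\Sigma_t$ with $\bar x=\bar a$. Fix $i$ and put $\theta=R^{-i}/K$. Let $\nu(v)=\lfloor v\rfloor$, and mark $v$ if $0<e(v)<\theta$. Condition 1 holds because $R>K$.

For an atom (1), let $\eta$ be the sum of the deficits of its marked summands. Then $\eta<1$ and $x\ge S-\eta$. So if $\lfloor x\rfloor<S$, we get $W\ge1$, $\lfloor x\rfloor=S-1$ and $0<e(x)\le\eta$. This gives condition 2. Select a marked summand of largest deficit.

The deficit does not grow along an edge of cost $0$, and it grows by a factor of at most $K$ along an edge of cost $1$. A marked root variable has deficit at most $R^{-i-1}$. An unmarked variable at the end of an edge has a positive deficit, which is therefore at least $\theta$. Since $\theta R^{i+1}=K^L$, the width is at least $L$.

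⇐: Let $\bar b\in\rho$. Choose $L$ so large that $\bar b$ is in the relative interior of the simplex $Z$ with vertices
$$\bar w_i'=(1-\tfrac1L)\,\bar w_i+\tfrac1L\,\bar w_s .$$
Take a feasible tree $t$ with certificates of width at least $L$. Let $\Sigma_t^\le$ be $\Sigma_t$ with all inequalities made non-strict.

Fix $i$, and let $\operatorname{dist}(v)$ be the least cost of a path from a marked root variable to $v$. Define
$$g(v)=\min\Bigl(1,\frac{1+\operatorname{dist}(v)}L\Bigr),\qquad u(v)=\nu(v)+1-g(v).$$
Unmarked variables have $g(v)=1$, so $u(0)=0$ and $u(\bar x)=\bar w_i'$. Under $u$, the left side of an atom (1) is $S-G$, where $G$ is the sum of $g$ over the marked summands.

If $\nu(x)\ge S$, then $u(x)\ge S\ge S-G$. Otherwise $u(x)=S-g(x)$, and the atom has an edge $y\to x$. For cost $0$ we have $g(x)\le g(y)=G$. For cost $1$ we have $g(x)\le g(y)+1/L\le G$, because a second marked summand contributes at least $1/L$. So $u$ solves $\Sigma_t^\le$.

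By convexity, $\Sigma_t^\le$ has a solution with $\bar x=\bar b'$ for every $\bar b'\in Z$. By feasibility, $\Sigma_t$ has a solution with $\bar x=\bar b_0$ for some $\bar b_0\in\rho$. Since $Z$ and $\rho$ have the same affine hull, $\bar b=\lambda\bar b_0+(1-\lambda)\bar b'$ for some $\bar b'\in Z$ and some small $\lambda>0$. The same combination of the two solutions satisfies the strict inequalities too. Hence $P(\bar b)$ is derivable. ∎

We now use a theorem of Colcombet and Löding [7]; see [6] for the logic. Let $\psi(L)$ be a monadic second-order sentence over finite labeled trees of bounded rank, in which atoms $|X|\le L$ may occur positively. Then it is decidable whether there is a natural number $L$ such that all finite trees satisfy $\psi(L)$.

**Lemma 14.** Entailment of universal conjectures is decidable for bounded Horn clause sets over Floor.

*Proof.* Each node of a derivation tree carries boundedly many variables and at most $A$ atoms, where $A$ depends only on $N$ and the conjecture. Each atom involves only that node and its neighbors. So certificates are labelings over a finite alphabet, and reachability along their edges is definable in monadic second-order logic. By Lemma 12, the following is a sentence $\psi(L)$ of the required kind.

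> If the tree is a feasible derivation tree, then for some $i$ and every $i$-certificate there are a set $X$ of nodes with $|X|\le L$ and a path from a marked root variable to an unmarked variable whose edges of cost 1 all stem from nodes in $X$.

A path of cost at most $L$ yields such a set $X$. Conversely, such a set yields a simple path of cost at most $AL$. By Lemma 13, the conjecture fails on $\rho$ exactly if some $L$ makes $\psi(L)$ true in all trees. ∎

## 5 The Limits of the Hammer

One-sided constraints cannot store exact values. They can, however, maintain one-sided approximations of a value and of its negation, and this suffices to test the value from both sides.

**Slope Graphs and Machines:** Read every equation of $T$ as two inequalities. In an inequality of $T$ we may fix some variables to $0$ and identify each of the others with $x$ or with $y$. Whenever this produces $px+qy\prec c$ with $p,q\neq0$, the *slope graph* of $T$ gets an edge from the vertex $\operatorname{sgn}q$ to the vertex $-\operatorname{sgn}p$, with label $|q/p|$. The two vertices are $+$ and $-$.

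The label of a path is the product of its edge labels. A *cycle* is any nonempty closed walk. Exchanging $x$ and $y$ turns an edge $\sigma\to\tau$ with label $\alpha$ into an edge $-\tau\to-\sigma$ with label $1/\alpha$. So the cycle labels at one vertex are the inverses of those at the other.

A *$T$-machine* has a nondeterministic finite control and finitely many registers, initially $0$. Each register is assigned a sign, $+$ or $-$. The instructions are, for rational $c$:

- the guards $r<c$ and $r>c$;
- $r:=c$, and $r:=r'$ for registers of equal sign;
- $r:=\alpha r'+c$, if an edge labeled $\alpha$ leads from the sign of $r'$ to the sign of $r$.

With auxiliary registers, the last instruction is also available for paths.

**Lemma 15.** Control-state reachability for $T$-machines reduces to unsatisfiability of Horn clause sets over $T$ with at most one free premise per clause. If a bound on all register values is given, the clause set can be chosen bounded.

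*Proof.* Say that $y$ *$\sigma$-approximates* $a$ if $\sigma(y-a)\ge0$. Consider an edge $\sigma\to\tau$ obtained from $p,q$, and put $\lambda=-q/p$. The constraint $px+qy\triangleleft pc$, with the comparison symbol of its template, has two properties.

- If it holds and $y$ $\sigma$-approximates $a$, then $x$ $\tau$-approximates $\lambda a+c$.
- For every $y$ it has solutions $x$ arbitrarily close to $\lambda y+c$.

Use one predicate per control state. A register $r$ of sign $\sigma$ gets two arguments $x_r,x_r'$, which will $\sigma$-approximate $r$ and $-r$. Each instruction becomes one clause. For $r:=\alpha r'+c$, use the above constraint twice, with constants $c$ and $-c$, and exchange the two source arguments if $\lambda=-\alpha$. Constants are assigned by simple bounds, and copying repeats variables. The guard $r<c$ becomes $x_r<c$ for sign $+$, and $x_r'>-c$ for sign $-$. The guard $r>c$ is symmetric. Add the initial fact and a clause that forbids the target state.

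By the first property and induction, every derivable fact approximates a reachable configuration. By the second property and induction, every reachable configuration has derivable approximations with arbitrarily small error. Here we use that the guards are strict. This remains true if all variables are restricted to an open interval that is symmetric about $0$ and contains all register values. ∎

We now simulate two-counter machines [15] in two ways. Both simulations are nondeterministic, and a wrong guess never leads to the halting state.

**Lemma 16.** Suppose the slope graph has a cycle at $\sigma$ with label $\alpha$, a possibly empty path from $\sigma$ to $\tau$, and a cycle at $\tau$ with label $1/\alpha$. Then $T$-machines simulate two-counter machines. If $\alpha<1$, they do so with bounded values.

*Proof.* Let $\gamma$ be the label of the path. Put $t_0=0$ and $t_{j+1}=\alpha t_j+1$, so that $t_j\ge1$ for $j\ge1$. An *up-register* has sign $\sigma$ and represents $j$ by $t_j$. It can be reset, copied and incremented. A *down-register* has sign $\tau$ and represents $j$ by $\gamma t_j$. It can be loaded from an up-register and tested for zero by comparison with $\gamma/2$. If it is nonzero, it can be decremented by $r:=(r-\gamma)/\alpha$.

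We keep the counters in up-registers. A zero test loads the counter into a down-register. Two up-registers are tested for equality by loading both and counting down simultaneously. To decrement a counter $j$, count a spare up-register to a guessed value $j'$, verify $j'+1=j$, and copy $j'$. For $\alpha<1$, all $t_j$ are below $1/(1-\alpha)$. ∎

**Lemma 17.** If some cycle has a label $\alpha>1$ that is not an integer, then $T$-machines simulate two-counter machines with bounded values.

*Proof.* Let $q\ge2$ be the reduced denominator of $\alpha$. Put $t_0=1/q$, $s_j=\lfloor\alpha t_j\rfloor$ and $t_{j+1}=\alpha t_j-s_j$. By induction, $t_j$ has reduced denominator $q^{j+1}$. So the $t_j$ are distinct points of $(0,1)$.

A register holding $t_j$ is *advanced* by guessing $s\in\{0,\dots,\lfloor\alpha\rfloor\}$, executing $r:=\alpha r-s$, and checking $0<r<1$. Only $s=s_j$ passes, so the control learns this digit.

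Let $\ell(i,j)$ be the least $m$ with $s_{i+m}\ne s_{j+m}$. It is finite for $i\neq j$, because the difference of the two values is multiplied by $\alpha$ as long as the digits agree. It takes arbitrarily large finite values, because there are only finitely many digit blocks of each length. Advancing both indices lowers a positive $\ell$ by one. Hence $\ell$ takes every natural value.

A pair of registers holding $t_i,t_j$ represents the number $\ell(i,j)$. A zero test advances a copy of the pair and compares the two digits. A decrement advances the pair itself. Equality of two counters is tested by counting copies down to zero simultaneously. An arbitrary pair is guessed by advancing two registers independently from $t_0$. To initialize a counter, guess a pair and verify that it is zero. To increment, guess a pair and verify on a copy that it is nonzero and that its decrement equals the old counter. A guess with $i=j$ passes neither test. ∎

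**Lemma 18.** Suppose Lemma 17 does not apply to $T$.

(a) If Lemma 16 does not apply with $\alpha<1$, then $T$ is contained in Floor, Floor⁻ or Oct.

(b) If Lemma 16 does not apply at all, then $T$ is contained in Sum, Sum⁻, Amp or Amp⁻.

*Proof.* Every cycle label is an integer or, by inversion, the inverse of an integer. Suppose one vertex has cycles with labels $k\ge2$ and $1/m\le\frac12$. If $\log k/\log m$ is irrational, then some cycle label $k^i/m^j$ lies in $(1,2)$, which is excluded. Otherwise $k^i=m^j$ for some $i,j\ge1$, and Lemma 16 applies with the empty path and $\alpha=m^{-j}$. Mirroring exchanges the vertices. So in both parts we may assume that all cycle labels at $+$ are integers, and hence that all cycle labels at $-$ are at most $1$.

(a) If there is no edge from $-$ to $+$, then no inequality has two negative coefficients. A negative coefficient $p$ and a positive coefficient $q$ give a loop at $+$, so $p$ divides $q$. Hence $T\subseteq$ Floor.

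If there is an edge from $-$ to $+$, then a cycle at $-$ with label below $1$ would make Lemma 16 apply. So all cycle labels are $1$. If there is no edge from $+$ to $-$, the mirrored argument gives $T\subseteq$ Floor⁻.

It remains to consider edges in both directions. An edge between the two vertices with label $\beta$ has a parallel edge with label $1/\beta$. Both can be closed to cycles by the same return edge, so $\beta=1$. Thus all edge labels are $1$, and within each template all coefficients have the same absolute value. Among three variables, two would have coefficients of equal sign, and identifying them would give the label $2$. Hence $T\subseteq$ Oct.

(b) Now no cycle has label $1$. If there is a cycle, then the two vertices carry cycles with inverse labels, so there is no edge between them. Every inequality then has exactly one positive and one negative coefficient, and $T\subseteq$ Amp. If there is no cycle, then no inequality has coefficients of both signs, and all edges point in the same direction. So $T$ is contained in Sum or Sum⁻. ∎

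**Universal Conjectures over General Clauses:** A Gain template turns an interval into a connected graph of infinite diameter. A counterexample to a universal conjecture can then select an arbitrarily large grid.

**Lemma 19.** If $T$ contains a Gain template, then entailment of universal conjectures from bounded clause sets over $T$ is not recursively enumerable.

*Proof.* Let $v_0,\dots,v_n=v_0$ be an edge loop in a finite simplicial complex. It is *contractible* if it can be made constant by the following moves and their inverses: deleting an immediate repetition, and replacing $a,b,c$ by $a,c$ when $\{a,b,c\}$ is a simplex. Contractibility is recursively enumerable. It is undecidable, because it expresses the word problem of finitely presented groups [19]. We construct a conjecture that is entailed exactly if the loop is not contractible.

Identifying variables gives the atom $ky\prec x$ for some $k\ge2$. On $I=[-1,0)$, let $x\sim y$ abbreviate $ky\prec x\wedge kx\prec y$. Any two points of $I$ are joined by a finite $\sim$-chain. Moreover, $\lfloor-\log_k|x|\rfloor$ changes by at most one in each step.

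Let all variables range over $I$. The clause set $N$ uses predicates $C_v$ for the vertices $v$, predicates $Q_0,\dots,Q_n$, and $P$. It states:

1. The $C_v$ partition $I^2$ and the $Q_i$ partition $I$. We call $v$ the *color* of a pair and $i$ the *index* of a point.
2. If $x\sim x'$ and $y\sim y'$, then the colors on $\{x,x'\}\times\{y,y'\}$ form a simplex.
3. If $x\sim x'$, then their indices differ by at most one.
4. $Q_0(-1)$, $C_{v_0}(-1,y)$, and $Q_i(x)\to C_{v_i}(x,-1)$ for all $i$.
5. $P(z)\vee Q_n(z)$, $P(z)\vee C_{v_0}(z,y)$, and $P(z)\vee C_{v_0}(x,z)$.

The conjecture is $\forall z\in I.\,P(z)$.

Suppose a model of $N$ falsifies $P(z)$. Take a chain $-1=x_0\sim\dots\sim x_L=z$ and consider the grid of colors at $(x_i,x_j)$. Its left, right and top sides are constantly $v_0$. Every $2\times2$ block lies in a simplex, so consecutive rows are homotopic loops. The bottom row follows the given loop from index $0$ to index $n$, possibly pausing and backtracking. Hence the loop is contractible.

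Conversely, take a contraction of the loop. Pad all its loops with repetitions to a sufficiently large common length $L+1$. Repetitions can be moved along a row by steps $aab\leftrightarrow abb$. The other moves become steps $abc\leftrightarrow aac$ with $\{a,b,c\}$ a simplex. List the successive rows, and repeat the last row or column to obtain a square. The result is a grid $F$, indexed by $\{0,\dots,L\}^2$ after enlarging $L$ if necessary. Its $2\times2$ blocks lie in simplices, its bottom row is $F(i,0)=v_{\min(i,n)}$, and its other sides are constantly $v_0$.

Put $\mu(x)=\min(L,\lfloor-\log_k|x|\rfloor)$. Give $(x,y)$ the color $F(\mu(x),\mu(y))$, give $x$ the index $\min(n,\mu(x))$, and let $P(z)$ hold exactly if $\mu(z)<L$. This is a model of $N$ that falsifies the conjecture. ∎

*Proof of Theorem 4.* The positive claims of the first row are Corollary 9. Those of the other rows follow from Lemmas 8, 10 and 14, together with mirroring.

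If $T$ is in no class of a cell of the first row, then Lemmas 15 to 18 give undecidability for Horn clauses with at most one free premise. This carries over to the cells below, because a conjecture about a fresh predicate on a nonempty box is entailed exactly by the unsatisfiable clause sets. Finally, suppose that $T$ lies in a class of the first row but in no class of the third row of the same column. Then $T$ or $T^-$ contains a Gain template, and Lemma 19 applies. ∎

**Beyond Single Atoms:** One might hope for further decidable fragments by admitting inequalities only in fixed Boolean combinations. For closed relations in the presence of difference constraints, there are none.

**Theorem 20.** Let $\Gamma$ be a set of topologically closed relations, each given by an LRA formula. Consider bounded clause sets whose constraints are conjunctions of simple bounds, difference atoms and $\Gamma$-atoms. Satisfiability is decidable if there is one class among Floor, Floor⁻ and Oct such that every relation in $\Gamma$ is a positive Boolean combination of simple bounds and atoms of that class. Otherwise it is undecidable, already for Horn clauses.

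*Proof.* For the first claim, find the positive combinations by enumeration, using decidability of LRA. Then split the clauses and apply Theorem 4.

For the second claim, call a relation *expressible* if it is a projection of the solution set of an admitted bounded constraint. Call a non-strict template *visible* if, near some rational point $\bar p$, an expressible relation coincides with the instance of the template whose boundary passes through $\bar p$. Variables with coefficient $0$ are projected away.

Difference atoms translate relations by rational vectors. So every instance of a visible template is expressible as long as its constant and the ranges of its variables are close enough to $0$. Every bounded clause set can be rescaled to meet this condition. If the visible templates are in none of the three classes, then this holds for finitely many of them, and Theorem 4 gives undecidability.

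It remains to show that each $R\in\Gamma$ is a positive combination of simple bounds and instances of visible templates. Write $R$ as an irredundant finite union of closed rational polyhedra. Let $Q$ be one of them, with affine hull $\Phi$. Some rational point in the relative interior of $Q$ lies in no other polyhedron of the union. Near it, $R$ coincides with $\Phi$.

Choose coordinates $\bar z$ that parametrize $\Phi$. By projection, the equations that express the other coordinates in terms of $\bar z$ are visible or are simple bounds. By translation, $\Phi$ is expressible near each of its rational points. Hence the closed set $R'$, obtained by projecting $R\cap\Phi$ to $\bar z$, is expressible near each rational point.

Take a rational hyperplane arrangement of which $R'$ is a union of faces. Let $U$ be an open cell inside $R'$, and $U'$ one outside. A generic segment from $U$ to $U'$ passes from a cell inside to a cell outside through a single wall. Near a rational point in the relative interior of this wall, $R'$ is a closed half-space. This half-space is visible or a simple bound, contains $U$, and is disjoint from $U'$.

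For fixed $U$, intersect these half-spaces over all $U'$. The result is a full-dimensional closed polyhedron that contains $U$ and meets no open cell outside $R'$. It is therefore contained in $R'$. These polyhedra, over all $U$, cover the projection of $Q$. Their union, conjoined with the equations of $\Phi$, is a positive combination that lies between $Q$ and $R$. Taking the union over all $Q$ defines $R$. ∎

## 6 Conclusion

We have determined which templates can be combined with pure Bernays–Schönfinkel clauses, for satisfiability and for universal conjectures over bounded boxes. Whenever satisfiability is decidable, it can be decided by a hammer. On bounded ranges, a supervisor may use weighted sums inside recursion, provided that the weights are positive integers and the estimates all point in the same direction.

The classification does not cover fragments that restrict the constants of a template, such as gap-order constraints over unbounded ranges. Nor does it cover disequations admitted without the corresponding strict inequalities, or conjectures over unbounded boxes. For Horn clauses with Gain templates, we have shown that universal conjectures are decidable but have not determined the complexity. The rounding hammer has not been implemented. In practice it would need a selection of test points per argument position, as in [4].

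## References

1. R. Alur, D. L. Dill. A theory of timed automata. *Theor. Comput. Sci.* 126, 1994.
2. U. Boker, T. A. Henzinger. Exact and approximate determinization of discounted-sum automata. *Log. Methods Comput. Sci.* 10(1), 2014.
3. M. Bromberger, I. Dragoste, R. Faqeh, C. Fetzer, M. Krötzsch, C. Weidenbach. A Datalog hammer for supervisor verification conditions modulo simple linear arithmetic. FroCoS 2021. arXiv:2107.03189.
4. M. Bromberger et al. A sorted Datalog hammer for supervisor verification conditions modulo simple linear arithmetic. TACAS 2022. arXiv:2201.09769.
5. V. Chvátal. Edmonds polytopes and a hierarchy of combinatorial problems. *Discrete Math.* 4, 1973.
6. T. Colcombet. Regular cost functions, part I: logic and algebra over words. *Log. Methods Comput. Sci.* 9(3), 2013.
7. T. Colcombet, C. Löding. Regular cost functions over finite trees. LICS 2010.
8. E. Dantsin, T. Eiter, G. Gottlob, A. Voronkov. Complexity and expressive power of logic programming. *ACM Comput. Surv.* 33, 2001.
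9. E. Gafni, E. Koutsoupias. Three-processor tasks are undecidable. *SIAM J. Comput.* 28, 1999.
10. M. Herlihy, S. Rajsbaum. The decidability of distributed decision tasks. STOC 1997.
11. M. Horbach, M. Voigt, C. Weidenbach. The universal fragment of Presburger arithmetic with unary uninterpreted predicates is undecidable. arXiv:1703.01212.
12. M. Kaminski, E. V. Kostylev, B. Cuenca Grau, B. Motik, I. Horrocks. The complexity and expressive power of limit Datalog. *J. ACM* 69, 2022.
13. P. C. Kanellakis, G. M. Kuper, P. Z. Revesz. Constraint query languages. *J. Comput. Syst. Sci.* 51, 1995.
14. H. R. Lewis. Complexity results for classes of quantificational formulas. *J. Comput. Syst. Sci.* 21, 1980.
15. M. L. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.
16. P. Z. Revesz. A closed-form evaluation for Datalog queries with integer (gap)-order constraints. *Theor. Comput. Sci.* 116, 1993.
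17. P. Z. Revesz. Safe Datalog queries with linear constraints. CP 1998.
18. S. Sankaranarayanan, H. B. Sipma, Z. Manna. Scalable analysis of linear systems using mathematical programming. VMCAI 2005.
19. J. J. Rotman. *An Introduction to the Theory of Groups*, 4th ed., Chapters 11–12. Springer, 1995.
20. M. Voigt. The Bernays–Schönfinkel–Ramsey fragment with bounded difference constraints over the reals is decidable. FroCoS 2017. arXiv:1706.08504.
21. M. Voigt, C. Weidenbach. Bernays–Schönfinkel–Ramsey with simple bounds is NEXPTIME-complete. arXiv:1501.07209.
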